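# Lower Bounds for Computing Task-Switching Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The best way to interleave $k$ heuristics on a set of training instances can be found as a shortest path in a $k$-dimensional grid. We show that, for fixed $k$, little of this grid can be avoided. We consider linear programs in which the training data enter only through an objective that is additive over instances; these include shortest-path formulations on any fixed graph. With running times bounded by $B$, we prove unconditionally that (*i*) for $k\ge3$, exact optimization needs $B^{k-o(1)}$ inequalities, matching the grid, and (*ii*) for $k\ge5$ and $B\ge1/\epsilon$, a $(1+\epsilon)$-approximation needs $(1/\epsilon)^{k-2-o(1)}$ inequalities as $\epsilon\to0$, where the grid has exponent $k$. Both bounds hold even if each instance is solved by at most two heuristics. Under the Orthogonal Vectors hypotheses, the same exponents bound the running time of arbitrary algorithms, and $n$ instances require time $n^{k-2-o(1)}$.

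## Introduction

A portfolio of solvers is often faster on average than its best member, provided that processor time is divided well. Streeter, Golovin, and Smith (2007) gave two ways to compute such a division from recorded running times. Their greedy algorithm is within a factor of 4 of optimal, and no polynomial-time algorithm has a better constant when the number of heuristics is unbounded, unless P = NP. Their shortest-path algorithm achieves any desired accuracy. It searches a grid with $(B+1)^k$ vertices for the optimum, or about $(\log_\alpha B)^k$ vertices for an $\alpha$-approximation.

The hardness result says nothing about the second algorithm, which is meant for small $k$. There is also reason to suspect that the grid is wasteful. Its vertex weights form a sum of $n$ orthant indicators, and the largest value of such a sum can be found in time about $n^{k/2}$, even for general boxes (Chan 2013). One might hope for a similar square-root saving for schedules.

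Our paper shows that the exponent in $B$ cannot be lowered at all, and that the exponent in $1/\epsilon$ cannot be lowered by more than 2. These statements are unconditional for linear programs and conditional for general algorithms. The main construction is a small set of instances on which $k-2$ heuristics store numbers in their elapsed running times, while the other two carry out a long sequence of tests on those numbers.

### Definitions and notation

A *table* $\tau$ has one row for each of $n$ instances and one column for each heuristic $h_1,\dots,h_k$. The entry $\tau_{i,j}\in\{1,\dots,B,\infty\}$ is the time that $h_j$ needs on instance $i$. Rows may repeat, and every row has a finite entry. A row or table is *$q$-sparse* if no row has more than $q$ finite entries.

A task-switching schedule gives each unit of time to one heuristic. Since running a heuristic beyond time $B$ is useless, we identify a schedule $S$ with a path in $V=\{0,\dots,B\}^k$ from $\mathbf 0$ to $\mathbf B=(B,\dots,B)$, each of whose $kB$ *steps* increases one coordinate by 1. For a function $\Phi$ on $V$, let $\Phi(S)$ be the sum of $\Phi$ over the starting vertices of the steps of $S$. The number of instances still unsolved at $v$ is

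$$W(v)=|\{i:\tau_{i,j}>v_j\text{ for all }j\}|.$$

The total time that $S$ takes on the instances is $c_\tau(S)=W(S)$, and $\mathrm{OPT}(\tau)=\min_S c_\tau(S)$.

**Definition (formulation).** *A formulation with ratio $\alpha$ for $(k,B)$ consists of a nonempty polyhedron $Q$ and an affine function $L_{\mathbf t}$ for each 2-sparse row $\mathbf t$, such that every 2-sparse table satisfies*

$$\mathrm{OPT}(\tau)\le\min_{x\in Q}\sum_{i=1}^nL_{\tau_i}(x)\le\alpha\,\mathrm{OPT}(\tau).$$

*Its size is the number of inequalities describing $Q$. Variables and equations are not counted.*

Requiring correctness only on 2-sparse tables makes our lower bounds stronger. The unit flows in either grid of Streeter *et al.* give a formulation with one inequality per edge.

More generally, take any fixed dynamic program built from binary $\min$ and $+$ gates whose inputs are additive over rows. Its value is the largest output allowed by constraints that bound each gate from above by its defining expression. The dual of this linear program is a formulation with at most two inequalities per gate or input (compare Martin, Rardin, & Campbell 1990).

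Except in Lemma 1 and Theorem 4, $k$ is fixed and hidden constants may depend on it. We write $r=k-2$, $y=v_{k-1}$ and $z=v_k$. A step in one of the first $r$ coordinates is a *data step*. Logarithms are binary.

### Summary and contributions

We prove lower bounds in three settings.

1. **Approximate formulations.** For $k\ge5$ and $B\ge1/\epsilon$, ratio $1+\epsilon$ requires size $(1/\epsilon)^{k-2-o(1)}$ (Theorem 1). When $B$ is polynomial in $1/\epsilon$, the coarse grid has size $(1/\epsilon)^{k+o(1)}$.
2. **Exact formulations.** For $k\ge3$, the smallest exact formulation has size $B^{k-o(1)}$ (Theorem 2), although there are only $O(B^2)$ different 2-sparse rows.
3. **Arbitrary algorithms.** Beating either exponent would give a polynomial speedup for Orthogonal Vectors (Theorem 3). In the approximate case this holds on tables with at most $1/\epsilon$ rows. Exact optimization is also W[$t$]-hard in the parameter $k$, for every $t$ (Theorem 4).

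## Related Work

### Algorithm portfolios

Sayag, Fine, and Mansour (2006) and Petrik and Zilberstein (2006) gave scheduling algorithms whose running time is exponential in $k$. Theorem 2 of Streeter *et al.* (2007) gives time $O(nk\min\{B+1,n\}^k)$, and replaces $B$ by $\lceil\log_\alpha B\rceil$ for an $\alpha$-approximation. Computing $W$ by suffix sums reduces the exact bound to $O(nk+k(B+1)^k)$. Their hardness theorem comes from min-sum set cover (Feige, Lovász, & Tetali 2004) and needs unboundedly many heuristics. We know of no earlier lower bound on the exponent for fixed $k$.

### Extended formulations

Yannakakis (1991) related the size of linear programs to nonnegative rank, and Braun *et al.* (2015) extended this to approximation. Tiwary, Verdugo, and Wiese (2019) proved size bounds for other scheduling problems.

Our hard objectives start from a matrix of Kwan, Sauermann, and Zhao (2022), whose analysis uses a theorem of Sgall (1999). Their bound relies on exact zeros, which approximation destroys. We make it robust by taking tensor powers and using the common-information method (see Braun *et al.* 2017). Our main contribution is to embed such objectives in scheduling tables with almost no loss in the exponent.

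### Fine-grained complexity

Williams (2005) reduced satisfiability to Orthogonal Vectors. Checking orthogonality by routing a grid path through gadgets is familiar from sequence alignment (Abboud, Backurs, & Vassilevska Williams 2015), and Lemma 4 follows that pattern. For the depth of $n$ boxes, where one point is chosen rather than a path, the exponent is at most $k/2$. Gorbachev and Künnemann (2023) give conditional lower bounds for that problem.

## Prescribing the Vertex Weights

The function $W$ is far from arbitrary, since its mixed differences all have prescribed signs. However, put

$$u_j=B-v_j,\qquad u=u_1+\dots+u_k.$$

Every schedule visits each value of $u$ once, so adding a function of $u$ to the weights changes all costs by the same constant. We use this freedom to correct the signs. A similar device writes any set function as a difference of submodular functions (Narasimhan & Bilmes 2005).

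**Lemma 1.** *Fix $q$. Let $\Phi:V\to\{-A,\dots,A\}$ be a sum of functions of at most $q$ coordinates each. There are a $q$-sparse table with $O(A(kB)^q)$ rows and a number $C$ such that $c_\tau(S)=C+\Phi(S)$ for all $S$.*

*Proof.* Let

$$G(v)=\Phi(v)-\Phi(\mathbf B)+2^qA\left(\binom{u+q}{q}-1\right).$$

For $\mathbf t\in\{1,\dots,B,\infty\}^k$, let $J$ be the set of finite coordinates, and obtain $\bar{\mathbf t}$ by replacing $\infty$ with $B$. Define

$$m(\mathbf t)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\,G(\bar{\mathbf t}-\mathbf 1_I).$$

Telescoping in each coordinate shows that $G(v)$ is the sum of $m(\mathbf t)$ over all $\mathbf t$ that exceed $v$ in every coordinate.

If $J=\emptyset$ or $|J|>q$, then $m(\mathbf t)=0$. Otherwise $\Phi$ contributes at least $-2^qA$ to $m(\mathbf t)$, and the binomial term contributes $2^qA\binom{u+q}{q-|J|}\ge2^qA$, with $u$ evaluated at $\bar{\mathbf t}$. So $m(\mathbf t)$ is a nonnegative integer. The table with $m(\mathbf t)$ copies of each row $\mathbf t$ has $W=G$ and $n=G(\mathbf 0)$. □

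Even for $q=2$ this takes about $B^2$ rows, which is too many for our approximation bound. The next lemma uses far fewer rows when the interactions between coordinates vary slowly. Let $\mathrm{Lip}(f)$ be the largest change of $f$ across one step.

**Lemma 2.** *Let*

$$\Phi(v)=\sum_{j=1}^k\phi_j(v_j)+\sum_{l=1}^Rf_l(v_{i_l})\,g_l(v_{j_l}),\qquad i_l\ne j_l.$$

*Suppose $\lambda\ge\mathrm{Lip}(\Phi)$ and $\mu\ge\sum_l\mathrm{Lip}(f_l)\mathrm{Lip}(g_l)$, and put $n_0=2\lambda kB+\mu(kB)^2/2$. There are a 2-sparse table with at most $n_0$ rows and a number $C$ such that, for all $S$,*

$$|c_\tau(S)-C-\Phi(S)|=O\big(B(R+1)\log(n_0+2)\big).$$

*Both can be computed in $O((R+1)B+n_0\log(B+n_0))$ arithmetic operations.*

*Proof.* See Appendix A. □

## Encoding Box Systems

A *box system* of dimension $\kappa$ is a list of $d$ sets

$$U_l=U_{l,1}\times\dots\times U_{l,\kappa}\subseteq\{0,\dots,M-1\}^\kappa,$$

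where $d,M\ge2$ and the factors are arbitrary subsets. Nonnegative integer weights $w_1,\dots,w_d$ define the function

$$F(a)=\sum_{l=1}^dw_l\,\mathbf 1[a\in U_l].$$

We now build tables on which optimizing the schedule amounts to minimizing $F$. For $j\le r$, the coordinate $v_j$ represents $a_j=\min\{v_j,M-1\}$, and we put

$$g_{l,j}(v_j)=w_l\,\mathbf 1[a_j\in U_{l,j}].$$

### An approximate encoding with few instances

**Lemma 3.** *Let $k\ge3$. For every box system of dimension $r=k-2$, there are a bound $B$, a scale $\Gamma\ge kB$, and schedules $S_a$ with the following property. For all weights $w_l\le d$, there are a 2-sparse table $\tau$ and a number $C$ such that*

1. *$|c_\tau(S_a)-C-\Gamma F(a)|\le\Gamma/8$ for all $a$;*
2. *$|\mathrm{OPT}(\tau)-C-\Gamma\min F|\le\Gamma/8$;*
3. *$n$ and $B$ are $O(Md^{10}\log(dM))$.*

*The table, $C$ and $\Gamma$ can be computed in time $M\,\mathrm{poly}(d,\log M)$.*

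*Proof.* We use $z$ as a clock that passes through one window per box. During window $l$, the coordinate $y$ points to an index $j$, and the schedule pays unless $a_j\notin U_{l,j}$. A separate term makes it too expensive to change $a$ between tests.

*The weights.* Set $T=16(r+3)d^2M$ and $B=3d(T+2M)$. For $1\le l\le d$ and $1\le j\le r$, define the tent functions

$$y_{l,j}=((l-1)r+j)M,\qquad\psi_{l,j}(y)=\max\{0,\,1-|y-y_{l,j}|/M\},$$

and let $\psi_l=\sum_j\psi_{l,j}$. The sum of all the tents is at most 1. It vanishes at $y=0$ and for $y\ge(dr+1)M$, hence at $y=B$.

Let $z_l=B/3+l(T+2M)$ for $0\le l\le d$, so that $z_d=2B/3$. Define the windows

$$e_l(z)=\max\left\{0,\ \min\left\{1,\frac{z-z_{l-1}}M,\frac{z_l-z}M\right\}\right\}.$$

Our target function is $\Phi=\Pi+\Psi$, where

$$\Pi(v)=\frac dB\,(y+z)(2B-y-z),$$

$$\Psi(v)=\sum_{l,j}\psi_{l,j}(y)\,g_{l,j}(v_j)+d\sum_le_l(z)\,(1-\psi_l(y)).$$

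Note that $\Pi\ge0$ and $0\le\Psi\le2d$. The steps in $y$ and $z$ start once from each of the values $y+z=0,\dots,2B-1$. They therefore contribute the same amount $C_0$ to $\Pi(S)$ for every $S$.

**Claim 1.** Every schedule has $\Phi(S)\ge C_0+T\min F$.

*Proof (of Claim 1).* Suppose $S$ makes a data step while $B/3\le z\le2B/3$. Then $B/3\le y+z\le5B/3$, so this step alone adds $\Pi\ge5dB/9\ge d^2T\ge T\min F$.

Otherwise the data represent a single point $a$ throughout this range of $z$. For each $l$, at least $T$ clock steps start where $e_l(z)=1$. At each of them,

$$\Psi\ge\psi_l(y)\min_jg_{l,j}(v_j)+d(1-\psi_l(y))\ge w_l\mathbf 1[a\in U_l].$$

Summing over $l$ gives $\Psi(S)\ge TF(a)$. □

*The schedules.* Let $j(l)$ be the first $j$ with $a_j\notin U_{l,j}$, or 1 if there is none. The schedule $S_a$ does not depend on the weights:

1. Advance $v_j$ to $a_j$ for each $j\le r$, and then advance $z$ to $z_0$.
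2. For $l=1,\dots,d$, advance $y$ to $y_{l,j(l)}$ and then $z$ to $z_l$.
3. Advance $y$, then $z$, then the data coordinates to $B$.

Its data steps all have $\Phi=0$. The $T+2M$ clock steps from $z_{l-1}$ to $z_l$ each have $\Psi=w_l\mathbf 1[a\in U_l]$, and its other clock steps have $\Psi=0$. Its $y$-steps occur where every $e_l$ vanishes, so they contribute at most $d(dr+1)M$ to $\Psi(S_a)$. As $F\le d^2$,

$$0\le\Phi(S_a)-C_0-TF(a)\le(r+3)d^2M=T/16.\tag{1}$$

*The table.* Apart from functions of one coordinate, $\Phi$ consists of the $O(d)$ products $-2dyz/B$, $\psi_{l,j}g_{l,j}$ and $-de_l\psi_l$. The functions $\psi_{l,j}$, $\psi_l$ and $e_l$ change by at most $1/M$ per step. So the products of the Lipschitz constants sum to at most

$$2d/B+rd^2/M+d^2/M^2\le kd^2/M.$$

Also $\mathrm{Lip}(\Phi)\le4d$.

Apply Lemma 2 to $\Lambda\Phi$, with $\lambda=4d\Lambda$ and $\mu=kd^2\Lambda/M$. Since $B=O(dT)=O(d^3M)$, the table has $O(\Lambda d^8M)$ rows, and the error on any schedule is $O(Td^2\log(\Lambda dM))$.

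Take $\Gamma=\Lambda T$, where $\Lambda=\lceil c\,d^2\log(dM)\rceil$ for a large constant $c$. Then the error is at most $\Gamma/16$, and $\Gamma\ge kB$. The three conclusions follow from Claim 1 and (1). All numbers used are rationals of $O(\log(dM))$ bits, which gives the running time. □

### An exact encoding using all the coordinates

With more instances, $y$ and $z$ can store data as well. We divide their plane into cells and put a copy of the tests in each cell.

**Lemma 4.** *Let $k\ge3$. For every box system of dimension $k$, there are a bound $B=O(dM)$ and schedules $S_a$ with the following property. Let the weights and an integer $\theta\ge0$ all be at most an integer $\omega\ge1$. Then there are a 2-sparse table with $O(\omega B^2)$ rows and a number $C$ such that*

1. *$c_\tau(S_a)=C+2(F(a)-\theta)$ for all $a$;*
2. *if $\min F\ge\theta$, then $\mathrm{OPT}(\tau)\ge C$.*

*Both can be computed in $O(\omega B^2)$ arithmetic operations.*

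*Proof.* See Appendix A. □

## The Linear Programming Setting

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. We first adapt the factorization argument of Yannakakis to our definition.

**Lemma 5.** *Suppose $(k,B)$ has a formulation with ratio $\alpha$ and size $s$. Then every matrix with entries $\alpha c_\tau(S)-\mathrm{OPT}(\tau)$, indexed by schedules $S$ and 2-sparse tables $\tau$, has nonnegative rank at most $s+1+k^2B^2$.*

*Proof.* There are $D\le k^2B^2$ possible 2-sparse rows. Represent a table by its vector $\pi\in\mathbb R_+^D$ of multiplicities. Let $c(S)\in\mathbb R^D$ list the cost of $S$ on each row, and let $L(x)=(L_{\mathbf t}(x))_{\mathbf t}$.

One-row tables show that the polyhedron $L(Q)$ lies in $\mathbb R_+^D$. Its minimum in any direction $\pi\ge0$ is thus attained at one of finitely many vertices. By scaling and continuity, the guarantee of the formulation extends to all real $\pi\ge0$.

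We claim that $\alpha c(S)\in L(Q)+\mathbb R_+^D$. Otherwise a separating hyperplane gives $\pi\ge0$ with

$$\alpha\langle\pi,c(S)\rangle<\min_{x\in Q}\langle\pi,L(x)\rangle\le\alpha\,\mathrm{OPT}(\pi),$$

which is impossible. So $\alpha c(S)=L(x_S)+\xi_S$ for some $x_S\in Q$ and $\xi_S\ge0$. The matrix entry equals

$$\big(\langle\pi,L(x_S)\rangle-\mathrm{OPT}(\pi)\big)+\langle\pi,\xi_S\rangle.$$

The first term is an affine function of $x_S$ that is nonnegative on $Q$. By Farkas' lemma it is a nonnegative combination of the constant 1 and the $s$ slacks of $x_S$, with coefficients depending only on $\pi$. The second term has nonnegative rank at most $D$. □

### Hard objectives

We need objectives with short descriptions whose nonnegative rank is nearly maximal and stays so under perturbation.

**Lemma 6.** *For every $\gamma\in(0,1)$ there is an integer $m$ such that, for every sufficiently large multiple $\nu$ of $m$, there are polynomials $P_b(a)$, with $a,b\in\{0,1\}^\nu$, satisfying the following.*

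1. *Together they use at most $2^{\gamma\nu}$ monomials, with integer coefficients of absolute value at most $2^{\gamma\nu}$.*
2. *$\min_aP_b(a)=0$ for every $b$.*
3. *Every nonnegative matrix $Z$ with $|Z(a,b)-P_b(a)|\le1$ for all $a,b$ has nonnegative rank at least $2^{(1-\gamma)\nu}$.*

*Proof.* See Appendix A. □

These polynomials all come from one box system, of any fixed dimension $\kappa$. Take $\nu$ divisible by $\kappa m$, and split $a$ into $\kappa$ blocks with $M=2^{\nu/\kappa}$ values each. A monomial is the indicator of a box, and the complement of a box is a disjoint union of $\kappa$ boxes. Include these $\kappa+1$ boxes for each monomial, and pad with empty boxes until there are

$$d=(\kappa+1)\lceil2^{\gamma\nu}\rceil=O(M^{\gamma\kappa}).$$

A positive coefficient becomes the weight of its box. For a negative coefficient $-w$, give weight $w$ to each complementary box and subtract the constant $w$. We obtain weights at most $d$ and integers $0\le\theta_b\le d^2$ with

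$$P_b=F_b-\theta_b,\qquad\min F_b=\theta_b.\tag{2}$$

Consecutive admissible values of $M$ differ by the constant factor $2^m$.

### The size of a formulation

**Theorem 1.** *Fix $k\ge5$ and $\delta>0$. For all sufficiently small $\epsilon>0$ and all $B\ge1/\epsilon$, every formulation with ratio $1+\epsilon$ for $(k,B)$ has size at least $(1/\epsilon)^{k-2-\delta}$.*

*Proof.* We may assume $\delta<1$. Choose $\gamma$ so that

$$\frac{r(1-\gamma)}{1+11\gamma r}>r-\delta.$$

Take the box system (2) with $\kappa=r$, using the largest admissible $M$ with $M^{1+11\gamma r}\le1/\epsilon$. Lemma 3 gives schedules $S_a$, and a table $\tau_b$ for each $b$.

The common time bound $B'$ of these tables and their numbers of rows are $O(M^{1+10\gamma r}\log M)$. For small $\epsilon$ they are therefore at most $1/(2\epsilon)$. In particular, a formulation of size $s$ for $(k,B)$ is also one for $(k,B')$.

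Consider the nonnegative matrix

$$Z(a,b)=\frac{(1+\epsilon)\,c_{\tau_b}(S_a)-\mathrm{OPT}(\tau_b)}\Gamma.$$

Every schedule costs at most $nkB'\le n\Gamma$. So Lemma 3 and (2) give

$$|Z(a,b)-P_b(a)|\le\tfrac18+\tfrac18+\epsilon n<1.$$

By Lemmas 5 and 6,

$$s+1+k^2/\epsilon^2\ \ge\ M^{(1-\gamma)r}=\Omega\left((1/\epsilon)^{r(1-\gamma)/(1+11\gamma r)}\right).$$

The exponent on the right exceeds $r-\delta$, which exceeds 2. The theorem follows. □

**Theorem 2.** *Fix $k\ge3$ and $\delta>0$. For all sufficiently large $B$, every formulation with ratio 1 for $(k,B)$ has size at least $B^{k-\delta}$.*

*Proof.* Assume $\delta<1$, and choose $\gamma$ with $k(1-\gamma)/(1+\gamma k)>k-\delta$. Apply Lemma 4 to the system (2) with $\kappa=k$ and $\theta=\theta_b$. The resulting time bound is $O(M^{1+\gamma k})$, so we can keep it at most $B$ with an admissible $M=\Omega(B^{1/(1+\gamma k)})$.

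Since $\min F_b=\theta_b$, the two parts of Lemma 4 give

$$c_{\tau_b}(S_a)-\mathrm{OPT}(\tau_b)=2P_b(a).$$

By Lemmas 5 and 6, $s+1+k^2B^2\ge M^{(1-\gamma)k}=\Omega(B^{k(1-\gamma)/(1+\gamma k)})$. This exponent exceeds $k-\delta>2$. □

The grid has fewer than $k(B+1)^k$ edges, so the exponent in Theorem 2 is tight.

## The Generalization to Arbitrary Algorithms

A general algorithm may inspect the table before deciding what to compute, so Theorems 1 and 2 do not apply to it. Our encodings are efficient, however, and so they also serve as reductions.

In *$\kappa$-Orthogonal Vectors* ($\kappa$-OV), we are given $\kappa$ lists of $M$ vectors in $\{0,1\}^d$. We must decide whether one vector can be chosen from each list so that no coordinate equals 1 in all of them. The *$\kappa$-OV hypothesis* says that time $M^{\kappa-\delta}\mathrm{poly}(d)$ does not suffice for any $\delta>0$.

This hypothesis follows from the Strong Exponential Time Hypothesis by the reduction of Williams (2005). The latter has recently been challenged (see the discussion in Jansen 2026), and we state our result as an implication that assumes neither.

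**Theorem 3.** *Fix $k$ and $0<\delta<1$.*

*(a) Let $k\ge4$. Suppose that, given $N$ and a 2-sparse table with $n,B\le N$, a $(1+1/N)$-approximate schedule can be found in time $O(N^{k-2-\delta})$. Then $(k-2)$-OV can be solved in time $M^{k-2-\delta}\mathrm{poly}(d,\log M)$.*

*(b) Let $k\ge3$. Suppose that an optimal schedule can be found in time $O(B^{k-\delta})$ for 2-sparse tables with $n=O(B^2)$. Then $k$-OV can be solved in time $M^{k-\delta}\mathrm{poly}(d,\log M)$.*

*Proof.* Let $U_{l,j}$ index the vectors of list $j$ that have a 1 in coordinate $l$, and use unit weights. Then $\min F=0$ on yes-instances, and $\min F\ge1$ on no-instances.

For (a), apply Lemma 3 and take $N=\max\{2n,B\}$. Since $\mathrm{OPT}\le n\Gamma$, the returned schedule costs at most $\mathrm{OPT}+\Gamma/2$. Its cost is thus at most $C+5\Gamma/8$ on a yes-instance, and at least $C+7\Gamma/8$ on a no-instance. We can evaluate this cost in $O(n+B)$ operations.

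For (b), apply Lemma 4 with $\theta=\omega=1$. Then $\mathrm{OPT}<C$ exactly on yes-instances. □

Part (a) applies in particular to exact algorithms. Under the $(k-2)$-OV hypothesis, it rules out time $O(n^{k-2-\delta}\,\mathrm{polylog}\,B)$.

Lemma 1 also gives a hardness result that does not involve Orthogonal Vectors.

**Theorem 4.** *Deciding whether $\mathrm{OPT}(\tau)\le C$, with parameter $k$, is W[$t$]-hard for every $t$, even for 4-sparse tables with $B$ written in unary.*

*Proof.* Deciding whether $r$ strings have a common subsequence of length $\ell$ is W[$t$]-hard for every $t$, with parameter $r$ (Bodlaender *et al.* 1995). Take $k=r+2$, and let $B$ be one more than twice the largest of $\ell$ and the string lengths.

Say that $v_j=2i$ *selects* letter $i$ of string $j$, if that letter exists. Define $\Phi$ as follows, where $0\le i<\ell$.

- If $y+z=4i+1$, count the strings with no selected letter, plus the consecutive pairs of strings whose selected letters differ.
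- If $y+z=4i+3$, count the $j\le r$ for which $v_j$ is even.
- Otherwise, let $\Phi=0$.

Then $0\le\Phi\le2r$, and $\Phi$ is a sum of functions of at most four coordinates.

A schedule with $\Phi(S)=0$ selects a common letter $\ell$ times. Between selections every data coordinate takes an odd value, so the selected positions strictly increase. Conversely, a common subsequence gives such a schedule, by making data steps only when $y+z$ is even. Lemma 1 now produces, in polynomial time, a table with $\mathrm{OPT}\le C$ exactly when the subsequence exists. □

## Conclusions

For fixed $k\ge3$, the shortest-path grid is an optimal exact formulation up to a factor $B^{o(1)}$. For $k\ge5$ and $B$ polynomial in $1/\epsilon$ with $B\ge1/\epsilon$, the best exponent of $1/\epsilon$ in an approximate formulation lies between $k-2$ and $k$. The Orthogonal Vectors hypotheses give the same lower bounds for all algorithms. We have not determined the exact exponent in $1/\epsilon$ or in $n$. The two dimensions we lose belong to the heuristics that perform the tests in Lemma 3.

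## References

Abboud, A.; Backurs, A.; and Vassilevska Williams, V. 2015. Tight hardness results for LCS and other sequence similarity measures. In *FOCS*.

Bodlaender, H. L.; Downey, R. G.; Fellows, M. R.; and Wareham, H. T. 1995. The parameterized complexity of sequence alignment and consensus. *Theoretical Computer Science* 147.

Braun, G.; Fiorini, S.; Pokutta, S.; and Steurer, D. 2015. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research* 40.

Braun, G.; Jain, R.; Lee, T.; and Pokutta, S. 2017. Information-theoretic approximations of the nonnegative rank. *Computational Complexity* 26.

Chan, T. M. 2013. Klee's measure problem made easy. In *FOCS*.

Feige, U.; Lovász, L.; and Tetali, P. 2004. Approximating min sum set cover. *Algorithmica* 40.

Gorbachev, E., and Künnemann, M. 2023. Combinatorial designs meet hypercliques: Higher lower bounds for Klee's measure problem and related problems in dimensions $d\ge4$. arXiv:2303.08612.

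Jansen, K. 2026. Precedence constraint scheduling on a fixed number of machines. arXiv:2611.09392.

Kwan, M.; Sauermann, L.; and Zhao, Y. 2022. Extension complexity of low-dimensional polytopes. *Transactions of the AMS* 375. arXiv:2006.08836.

Martin, R. K.; Rardin, R. L.; and Campbell, B. A. 1990. Polyhedral characterization of discrete dynamic programming. *Operations Research* 38.

Matoušek, J. 1999. *Geometric Discrepancy*. Springer.

Narasimhan, M., and Bilmes, J. 2005. A submodular-supermodular procedure with applications to discriminative structure learning. In *UAI*.

Petrik, M., and Zilberstein, S. 2006. Learning parallel portfolios of algorithms. *Annals of Mathematics and Artificial Intelligence* 48.

Sayag, T.; Fine, S.; and Mansour, Y. 2006. Combining multiple heuristics. In *STACS*.

Sgall, J. 1999. Bounds on pairs of families with restricted intersections. *Combinatorica* 19.

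Streeter, M.; Golovin, D.; and Smith, S. F. 2007. Combining multiple heuristics online. In *AAAI*.

Tiwary, H. R.; Verdugo, V.; and Wiese, A. 2019. On the extension complexity of scheduling. arXiv:1902.10271.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.

## Appendix A: Proofs

### Proof of Lemma 2

Subtract constants from the $f_l$ and $g_l$, absorbing the difference into the $\phi_j$, and then subtract $\Phi(\mathbf B)$ from $\Phi$. We may thus assume that every $f_l$, $g_l$ and $\phi_j$ vanishes at $B$. Now $\phi_j$ is the restriction of $\Phi$ to the line on which all other coordinates equal $B$, so $\mathrm{Lip}(\phi_j)\le\lambda$.

We approximate

$$G=\Phi+\lambda u+\mu u^2/2.$$

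Call a function of one coordinate a *ramp* if it is nonincreasing and vanishes at $B$. Each $\phi_j+\lambda u_j+\mu u_j^2/2$ is a ramp. For a product $f(v_i)g(v_j)$ with $\beta=\mathrm{Lip}(f)$ and $\beta'=\mathrm{Lip}(g)$, we have

$$fg+\beta\beta'u_iu_j=\tfrac12(\beta u_i+f)(\beta'u_j+g)+\tfrac12(\beta u_i-f)(\beta'u_j-g),$$

and all four factors are ramps. The term $\mu u^2/2$ supplies $\mu u_iu_j$ for each pair $i<j$, which is enough to treat every product in this way. What remains of it is a nonnegative multiple of $u_iu_j$. Hence $G$ is a sum of $k$ ramps and at most $2R+k^2$ products of two ramps in different coordinates. We realize each summand separately.

For a ramp $E(v_j)$ and each $1\le t\le B$, take $\lfloor E(t-1)\rfloor-\lfloor E(t)\rfloor$ rows whose only finite entry is $t$, in column $j$. These rows contribute $\lfloor E(v_j)\rfloor$ to $W(v)$.

For a product $E(v_i)E'(v_j)$, let $p=\lfloor E(0)E'(0)\rfloor$. If $p=0$, take no rows, at an error below 1. Otherwise use the Hammersley set of $p$ points in $[0,1)^2$. Every rectangle $[0,s)\times[0,s')$ in the unit square contains $pss'\pm O(\log(p+1))$ of these points (Matoušek 1999, Section 2.1). For each point $(\xi,\zeta)$, take a row whose two finite entries, in columns $i$ and $j$, are

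$$\min\{t:E(t)\le\xi E(0)\}\quad\text{and}\quad\min\{t:E'(t)\le\zeta E'(0)\}.$$

Both lie in $\{1,\dots,B\}$ and can be found by binary search. The row is unsolved at $v$ exactly when $\xi<E(v_i)/E(0)$ and $\zeta<E'(v_j)/E'(0)$. So these rows contribute $E(v_i)E'(v_j)\pm O(\log(p+1))$ to $W(v)$.

Altogether there are at most $G(\mathbf 0)\le n_0$ rows, and $|W-G|=O((R+1)\log(n_0+2))$ at every vertex. Summing over the $kB$ steps of a schedule proves the lemma. □

### Proof of Lemma 4

*The layout.* Let $\Delta=d(2r+1)+3$ and $B=\Delta M$. A point $(y,z)$ lies in *column* $y\bmod\Delta$ and on *level* $z\bmod\Delta$. It is a *street* point if either number is 0. Otherwise it is an interior point of the cell

$$(a_{k-1},a_k)=(\lfloor y/\Delta\rfloor,\lfloor z/\Delta\rfloor).$$

Divide columns $2,\dots,\Delta-2$ into consecutive groups $I_1,\dots,I_d$ of $2r+1$ columns each. In $I_l$, the columns in positions $1,3,\dots,2r-1$ are the *test columns* $(l,1),\dots,(l,r)$. Each is followed by its *partner*, and the last column is the *spare*.

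All street points are *open*. Within a cell, the following (column, level) pairs are also open:

- the entry $(1,2)$ and the exit $(\Delta-1,2d+2)$;
- the points of $I_l\times\{2l,2l+2\}$, for each $l$;
- a *gate* on level $2l+1$ in each test column of $I_l$;
- a gate on level $2l+1$ in the spare column of $I_l$, provided that $a_{k-1}\notin U_{l,k-1}$ or $a_k\notin U_{l,k}$.

All other points are *closed*. The horizontal neighbors of a gate are closed, so a path through open points enters and leaves a gate by $z$-steps.

The *toll* at $v$ is $g_{l,j}(v_j)$ in test column $(l,j)$, is $w_l-g_{l,j}(v_j)$ in its partner, and is 0 in all other columns. Tolls apply on every level. Define

$$\Phi=\mathrm{toll}+5\omega\,\mathbf 1[\text{closed}]+5\omega\,\mathbf 1[0<y+z<2B]-2\theta\,\mathbf 1[\text{exit}].$$

This is an integer-valued sum of functions of at most two coordinates, and $|\Phi|\le11\omega$. By Lemma 1, whose construction evaluates $\Phi$ at $O(B^2)$ vertices, it suffices to prove the two conclusions for $\Phi(S)$, with $C$ replaced by

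$$C_0=5\omega(2B-1)+rM\sum_lw_l.$$

The steps in $y$ and $z$ always pay $5\omega(2B-1)$ to the third term of $\Phi$. The two $y$-steps leaving a test column and its partner pay tolls summing to $w_l$, unless a data step occurs between them. Each such pair of columns is crossed $M$ times. These payments make up $C_0$.

*The schedules.* The schedule $S_a$ first advances $v_j$ to $a_j$ for $j\le r$. It follows the street $z=0$ and then a vertical street to cell $(a_{k-1},a_k)$, which it crosses from entry to exit through open points. On level $2l+1$ it chooses a gate as follows:

- if $a_j\notin U_{l,j}$ for some $j\le r$, it uses the test gate of the first such $j$;
- otherwise it uses the spare gate if that is open, and the first test gate if not.

It then follows the next vertical street to $z=B$, advances $y$ to $B$, and finishes the data coordinates. This schedule does not depend on the weights or on $\theta$. Its data steps cost nothing, its $z$-steps pay $2F(a)$ in tolls, and it leaves one exit. Thus $\Phi(S_a)=C_0+2F(a)-2\theta$.

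*The lower bound.* Suppose $\min F\ge\theta$, and let $S$ be any schedule. Data steps with $y+z\in\{0,2B\}$ cost nothing. Let $X$ be the number of other data steps, each of which pays $5\omega$ to the third term of $\Phi$. Let $Y$ be the number of cells whose exit $S$ visits.

A data step interrupts at most one pair of columns, so it saves at most $\omega$ in the tolls of $y$-steps. At most $Y+X$ steps start at an exit. Hence

$$\Phi(S)-C_0\ \ge\ 2\omega X+5\omega\cdot\#\{\text{steps from closed points}\}+(\text{tolls of }z\text{-steps})-2\theta Y.\tag{3}$$

Now fix a cell whose exit is visited, and consider the steps that start in its interior. If one of them is a data step or starts at a closed point, it contributes at least $2\omega\ge2\theta$ to the positive terms of (3).

Otherwise the data are constant inside the cell, and together with the cell they determine a point $a$. The path enters at $(1,2)$, which is the only open interior point in column 1 or on level 1. It must then pass a gate on every level $2l+1$. If $a\in U_l$, the spare gate is closed and every test column of $I_l$ has toll $w_l$. So the $z$-steps in this cell pay at least $2F(a)\ge2\theta$.

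Different cells account for different steps. The right side of (3) is therefore nonnegative. □

### Proof of Lemma 6

We use the following theorem (Sgall 1999, Corollary 3.5, as stated in Kwan *et al.* 2022, Theorem 3.3). Let $1\le s<q\le m$ be integers, and let $\mathcal A,\mathcal B\subseteq\{0,1\}^m$. If the inner products $a\cdot b$ with $a\in\mathcal A$ and $b\in\mathcal B$ take only $s$ values modulo $q$, then

$$|\mathcal A||\mathcal B|\le2^{m+s+mH_2(s/m)},$$

where $H_2$ is the binary entropy function.

*The base matrix.* Let $m\ge4$ be a perfect square. Following Kwan *et al.*, define

$$K(a,b)=\prod_{i=0}^{\sqrt m}\left(a\cdot b-i\sqrt m\right)^2,\qquad a,b\in\{0,1\}^m.$$

Its entries are nonnegative integers, and they vanish exactly when $\sqrt m$ divides $a\cdot b$. Put

$$\rho=(2\sqrt m+2)\log(2m),\qquad\sigma=\sqrt m+mH_2(1/\sqrt m).$$

Both are $o(m)$, so we may fix $m$ with $\rho+\sigma+5\le\gamma m$. We need three facts about $K$.

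First, as a polynomial in $a$ it has degree at most $2\sqrt m+2$. There are at most $2^\rho$ monomials of such degree, and the absolute values of its coefficients sum to at most $2^\rho$. In particular $K\le2^\rho$.

Second, the average entry of $K$ is at least $1/4$. Indeed, fix all coordinates of $a$ and $b$ except the last. At most one of the two values of $a_mb_m$ makes $K$ vanish, and each value has probability at least $1/4$.

Third, by Sgall's theorem, every rectangle $\mathcal A\times\mathcal B$ on which $K$ is positive has at most $2^{m+\sigma}$ entries.

**Claim 2.** There is a constant $A$ such that all independent random vectors $a,b\in\{0,1\}^m$ satisfy

$$H(a,b)\le m+\sigma+1+A\Pr[K(a,b)=0],$$

where $H$ denotes Shannon entropy.

*Proof (of Claim 2).* The product distributions with entropy at least $m+\sigma+1$ form a compact set. The support of each is a rectangle with more than $2^{m+\sigma}$ entries, so it contains a zero of $K$. By continuity, $\Pr[K=0]\ge\eta$ on this set for some $\eta>0$. Since the entropy is at most $2m$, we can take $A=2m/\eta$. □

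*The polynomials.* Fix an integer $Y\ge A+2$. For $\nu=mp$, split $a$ and $b$ into $p$ blocks of $m$ bits, and define

$$P_b(a)=Y\,4^p\prod_{i=1}^pK(a^i,b^i).$$

These polynomials use a common set of at most $2^{\rho p}$ monomials. For $p\ge\log Y$, their coefficients have absolute value at most $2^{(\rho+3)p}\le2^{\gamma\nu}$. They are nonnegative and vanish at $a=0$. This proves parts 1 and 2.

For part 3, let $Z\ge0$ be entrywise within 1 of $P$, and draw $(a,b)$ with probability proportional to $Z(a,b)$. The average entry of $P$ is at least $Y$, so the entries of $Z$ sum to at least $(Y-1)4^\nu\ge(Y/2)4^\nu$. Each entry of $Z$ is at most $2Y\,2^{(\rho+2)p}$. Therefore

$$H(a,b)\ge(2m-\rho-2)p-2.\tag{4}$$

Moreover $Z\le1$ wherever $P=0$. So for every $i$,

$$\Pr[K(a^i,b^i)=0]\le\frac1{Y-1}.\tag{5}$$

Suppose $Z$ is a sum of $s$ nonnegative rank-one matrices. Then there is a random variable $J$ with at most $s$ values, conditional on which $a$ and $b$ are independent. Apply Claim 2 to each block conditional on $J$, and average using (5):

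$$H(a,b)\le H(J)+\sum_{i=1}^pH(a^i,b^i\mid J)\le\log s+(m+\sigma+2)p.$$

Comparing with (4), for $p\ge2$ we obtain

$$\log s\ge(m-\rho-\sigma-4)p-2\ge(1-\gamma)\nu.$$

This proves part 3. □
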